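# A dichotomy for non-elementary pricing and its linear formulations under time-dependent travel speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

With constant integer travel times, the pricing problem over non-elementary routes can be solved in time polynomial in the size of the network and the planning horizon, and the time-expanded network is an exact linear formulation of that size. In this paper we determine when these properties survive in the continuous-time model of Ichoua, Gendreau and Potvin, for every fixed finite set of travel speeds. We consider the convex hull of the routes in the space of time-dependent arcs and route duration. It has linear formulations of size polynomial in the network and the horizon if and only if all speed ratios are powers of a single Pisot or Salem number. For rational speeds, this means powers of a single integer. In that case we solve pricing and the set partitioning relaxation exactly in pseudo-polynomial time, although exact time-expanded networks can require exponential size. In all other cases, semidefinite formulations are superpolynomial as well. If the ratios are also algebraic, pricing with binary-encoded profits is NP-hard for a unary horizon, and the set partitioning relaxation is strongly NP-hard. The lower bounds hold on acyclic networks with two speed profiles and no time windows.

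**Keywords:** Time-Dependent Travel Times; Profitable Tour Problem; Column Generation; Extended Formulations; Pisot and Salem Numbers

## 1 Introduction and literature review

Exact algorithms for routing under congestion usually adopt the model of Ichoua et al. (2003), where the speed on each arc is a step function of the time of day. With several vehicles, the common approach is column generation over a set partitioning formulation (Dabia et al., 2013; Rascoussier et al., 2026). Its pricing problem is a time-dependent profitable tour problem (TDPTP). Lera-Romero & Miranda-Bront (2021) formulate the TDPTP with one binary variable for each linear piece of each travel time function. They derive flow and cut set inequalities in these variables, separate them in polynomial time, and propose to look for further families that exploit time dependency.

It is natural to ask how far this programme can go. Elementarity already makes the problem hard with constant travel times, so the effect of time is best studied on acyclic networks, or on relaxations that allow customers to be revisited. With constant integer travel times nothing difficult remains in this setting. Pricing is solved by a pseudo-polynomial dynamic program (Desrochers et al., 1992), and flows in the time-expanded network describe the convex hull of the routes. The ng-route relaxation of Baldacci et al. (2011) relies on the same fact. It also holds for time-dependent networks in discrete time (Ahuja et al., 2003).

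In continuous time, the argument breaks down. Whenever a vehicle meets a change of speed, its delay is multiplied by a ratio of two speeds, and integer data can produce exponentially many arrival times. Exact methods therefore store functions in their labels (Dabia et al., 2013) or refine a partial time-expanded network (Vu et al., 2020). Some special cases are well understood. Without profits, a path of minimum duration can be found in polynomial time (Foschini et al., 2014). When all arcs share one congestion pattern, paths are ranked as in a static network (Cordeau et al., 2014; see also Adamo et al., 2020).

The closest hardness results use an unbounded supply of different multipliers or denominators. Ng et al. (2010) prove that Product Partition and related scheduling problems are strongly NP-hard, and Wojtczak (2018) does the same for knapsack problems with rational weights. These arguments do not apply to a network with a fixed list of speeds, such as one free-flow speed and one congested speed. To our knowledge, that case has not been settled.

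### 1.1 Our contributions

We classify all finite sets of speeds. Call a set *tame* if its ratios are integer powers of one Pisot or Salem number. A set of rational speeds is tame exactly when its ratios are powers of one integer. Thus $\{30,60,120\}$ is tame, while $\{40,60\}$ and $\{10,20,60\}$ are not.

First, for each tame set we construct an exact linear formulation for non-elementary routes and their durations, of size polynomial in the network and the horizon. It yields exact pseudo-polynomial algorithms for pricing and for the set partitioning bound. Second, we show that no time-expanded network can achieve this once two different speeds are present. Third, for every set that is not tame we rule out linear and semidefinite formulations of that size, with no complexity assumption. Fourth, for such sets with algebraic ratios, we prove that pricing is NP-hard with a unary horizon and that the set partitioning relaxation is strongly NP-hard. These results concern exact optimization with an unbounded number of speed changes. Section 5.1 explains why both qualifications are needed.

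Several tools come from other areas. Counting bounded sums of powers through their conjugates goes back to Garsia (1962). The expansions we use are those of Rényi (1957), and the special role of Pisot and Salem bases appears in Schmidt (1980); see also Frougny (1992). The relation between dyadic piecewise linear maps and context-free languages is used in group theory by Lehnert & Schweitzer (2007). Our recursion follows the pattern of context-free path problems (Barrett et al., 2000), and we turn it into a linear program as in Martin et al. (1990). Hard polytopes were embedded in faces of knapsack polytopes by Pokutta & Van Vyve (2013) and Avis & Tiwary (2015).

Section 2 defines the problems and states the main theorem. Section 3 develops the formulation and the algorithms. The lower bounds on formulations are proved in Section 4 and the hardness results in Section 5. Section 6 concludes, and Appendix A contains the number-theoretic proofs.

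## 2 Problem definition

Fix a finite set $S$ of positive real numbers, the *speeds*. All hidden constants, and the degrees of all polynomial bounds, may depend on $S$.

An *$S$-instance* consists of a digraph $D=(V,A)$ and a planning horizon $[0,T]$ with $T$ a positive integer. There is a start depot $v_s$ with no incoming arcs and an end depot $v_e$ with no outgoing arcs. The remaining vertices are customers. Each arc $ij$ has a speed $v_{ijh}\in S$ in every unit period $[h,h+1)$. Its length $L_{ij}>0$ is given as a nonnegative integer combination of the elements of $S$. Departures from $i\ne v_e$ may be restricted to a time window $[a_i,b_i]\subseteq[0,T]$ with integer limits. Waiting is allowed.

For rational speeds, our convention on lengths is equivalent to requiring integer lengths, after multiplying all times and lengths by a constant. An integer service time can be represented by an arc of constant speed.

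A vehicle that enters $ij$ at time $t$ arrives at the time $\rho_{ij}(t)$ when the integral of its speed reaches $L_{ij}$. The function $\rho_{ij}$ is continuous, strictly increasing and piecewise affine. Its breakpoints divide the set $\{t\in[a_i,b_i]:\rho_{ij}(t)\le T\}$ into closed intervals. Following Lera-Romero & Miranda-Bront (2021), we call an arc together with one of these intervals a *time-dependent arc*. Let $\hat A$ be the set of all of them, so that $|\hat A|=O(|A|T)$. For $e\in\hat A$ we write

$$\rho_e(t)=z_e+\sigma_e(t-w_e),\qquad t\in[w_e,w'_e].$$

The slope $\sigma_e$ is the ratio of the speed at departure to the speed at arrival. We take $\sigma_e=1$ if the interval is a point.

**Remark 1.** *The numbers $w_e,w'_e,z_e$ are integer combinations of ratios of two speeds, with coefficients $O(T)$.*

*Proof.* At an endpoint of an interval, the departure or the arrival time is an integer. If the departure time $t$ is an integer and the trip ends in period $h$, the arrival time is

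$$h+\Big(L_{ij}-\sum_{g=t}^{h-1}v_{ijg}\Big)\Big/v_{ijh}.$$

The other case is symmetric. The coefficients of $L_{ij}$ are $O(T)$ because $L_{ij}\le T\max S$. □

### 2.1 Routes, pricing and the master problem

A *route* is a sequence $R=e_1,\dots,e_l$ of time-dependent arcs that forms a walk from $v_s$ to $v_e$ and admits a *schedule*

$$t_j\in[w_{e_j},w'_{e_j}]\quad(1\le j\le l),\qquad \rho_{e_j}(t_j)\le t_{j+1}\quad(1\le j<l).$$

Its *duration* $c_R$ is the minimum of $\rho_{e_l}(t_l)-t_1$ over all schedules. The makespan objective is obtained by giving $v_s$ the window $[0,0]$. Every arc takes at least $\min S/\max S$ units of time, so routes have at most $N=O(T)$ arcs.

Let $x^R_e$ count the uses of $e$ in $R$, and let $y^R_i$ count the visits to customer $i$. The *route polyhedron* is

$$\mathcal P=\operatorname{conv}\{(x^R,d): R\text{ a route},\ d\ge c_R\}.$$

The *pricing problem* is to minimize $c_R-\sum_i p_iy_i^R$ for given rational profits $p_i$. The *master problem* is the set partitioning relaxation

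$$\min\Big\{\sum_R c_R\lambda_R:\ \sum_R y_i^R\lambda_R=1\text{ for every customer } i,\ \lambda\ge0\Big\}.$$

When $D$ is acyclic, every route is elementary and pricing is the TDPTP. In that case $\mathcal P$ is the projection of the integer hull of the model of Lera-Romero & Miranda-Bront (2021) onto $x_{ij}^m$ and $t_{v_e}-t_{v_s}$, with $t_{v_e}$ unbounded above.

A *linear formulation* of $\mathcal P$ is a polyhedron of which $\mathcal P$ is an affine image, and its size is its number of inequalities. A *semidefinite formulation* uses an affine section of a positive semidefinite cone instead, and its size is the order of the matrices. Real coefficients are allowed.

An *exact network* is a digraph with a source and a sink, some of whose arcs are labelled by arcs of $D$. The label sequences of its source–sink walks must be precisely the walks of $D$ that underlie routes. Any time-expanded network that represents feasibility exactly is an example, however its time points are chosen.

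### 2.2 Speed sets

A real number $\beta>1$ is a *Pisot or Salem number* if it is an algebraic integer and all its other conjugates have modulus at most one. The rational examples are the integers $2,3,\dots$, and the class is closed under positive integer powers. The set $S$ is *tame* if, for some such $\beta$, every ratio of two speeds is an integer power of $\beta$.

**Theorem 1.** *Let $S$ be a fixed finite set of positive real numbers.*

1. *If $S$ is tame, the route polyhedron of every $S$-instance has a linear formulation of size polynomial in $|V|$ and $T$. The pricing and master problems can be solved exactly in time polynomial in $|V|$, $T$ and the encoding length of the profits.*
2. *If $|S|\ge2$, there are $S$-instances whose exact networks all have $2^{\Omega(T)}$ nodes.*
3. *If $S$ is not tame, there are $S$-instances whose route polyhedron requires linear formulations of size $2^{\Omega(T^{1/6})}$ and semidefinite formulations of size $2^{\Omega(T^{1/39})}$.*
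4. *If $S$ is not tame and its ratios are algebraic, deciding feasibility of the master problem is strongly NP-hard. Pricing is NP-hard with all time data in unary and the profits in binary.*

*In parts 2–4 the instances are acyclic, have arbitrarily large $T$ and $|V|=O(T)$, and have no time windows. They use two speed profiles, one constant and one periodic.*

## 3 A compact formulation for tame speeds

The idea is easiest to see with speeds 1 and 2. Along a route, changes of speed halve or double the delay of the vehicle. Regard a halving as an opening bracket and a doubling as a closing bracket. A part of the route whose brackets are balanced behaves like one static arc with a time window and integer data, however fine the times inside it may be. We therefore assemble routes from balanced parts, and never record those inner times.

Throughout this section, $\beta$ is a Pisot or Salem number and every speed ratio is $\beta^j$ with $|j|\le r$, for a constant $r\ge1$. We multiply all times and durations by $\beta^r$. This only rescales the last coordinate of $\mathcal P$. By Remark 1, the numbers $w_e,w'_e,z_e$ now lie in $\mathbb Z[\beta]$, and all their conjugates are $O(T)$. Set

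$$U=\lceil\beta^{r+1}T\rceil,\qquad K=rN.$$

### 3.1 Routes as words

We consider three kinds of instructions acting on a register $t\in[0,U]$.

- The instruction $\downarrow$ maps $t$ to $t/\beta$.
- The instruction $\uparrow$ maps $t$ to $\beta t$, and is defined when $\beta t\le U$.
- A *shift* $(\alpha,\delta,\gamma)$ maps $t$ to $\max\{\alpha,t+\delta\}$, and is defined when $t\le\gamma$.

The parameters of a shift must belong to $\mathbb Z[\beta]$ and satisfy

$$0\le\alpha\le U,\qquad 0\le\gamma\le U,\qquad -U\le\delta\le U-\gamma. \tag{1}$$

A word of instructions, read from left to right, defines a partial map of $[0,U]$ into itself. The word is *executable* if the domain of this map is nonempty. It is *balanced* if its symbols $\downarrow$ and $\uparrow$ form a correctly matched sequence of opening and closing brackets.

Let $e\in\hat A$ have slope $\beta^j$. The *word of $e$* starts with the shift $(0,-w_e,w'_e)$. It continues with $j$ copies of $\uparrow$ if $j\ge0$, or $-j$ copies of $\downarrow$ otherwise, and ends with the shift $(0,z_e,U-z_e)$. This word is defined exactly for $t\le w'_e$, and it maps $t$ to $\rho_e(\max\{t,w_e\})$.

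We arrange these words in an acyclic graph $G$ whose arcs carry instructions and weights. Weights are zero unless stated otherwise. The graph has three parts.

*Opening part.* It has nodes $o_K,\dots,o_0$. We pass from $o_j$ to $o_{j-1}$ by $\downarrow$ followed by a shift $(0,n,U-n)$ of weight $-n\beta^{1-j}$, for any choice of $n\in\{0,\dots,U\}$.

*Middle part.* It has nodes $(i,l)$ for $i\in V$ and $0\le l\le N$. For every time-dependent arc $e$ from $i$ to $i'$ and every $l<N$, a separate path from $(i,l)$ to $(i',l+1)$ spells the word of $e$. We identify $(v_s,0)$ with $o_0$, and merge all nodes $(v_e,l)$ into one node $q_0$.

*Closing part.* It has nodes $q_0,\dots,q_{2K}$. We pass from $q_{j-1}$ to $q_j$ by a shift $(0,-n,U)$ of weight $n\beta^{1-j}$ followed by $\uparrow$, for any choice of $n\in\{0,\dots,U\}$.

The graph has polynomial size, and its longest path has $\ell=O(T)$ arcs. The opening part writes a departure time in base $\beta$, and the closing part reads the arrival time.

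A path $\pi$ from $o_K$ to some $q_k$ is *admissible* if its word is balanced and executable. Let $F_\pi$ be the map of this word, and let $x(\pi)$ count the time-dependent arcs in the middle part of $\pi$. Define

$$d(\pi)=\operatorname{weight}(\pi)+\min_t\{\beta^{-k}F_\pi(t)-\beta^{-K}t\}, \tag{2}$$

where $t$ ranges over the domain of $F_\pi$.

**Proposition 1.** *The middle part of every admissible path $\pi$ is a route $R$ with $c_R\le d(\pi)$. Every route $R$ is the middle part of an admissible path with $d(\pi)=c_R$.*

*Proof.* Let $\pi$ be admissible, and run its word from a minimizer $t$ of (2). Let $t^-$ and $t^+$ be the values of the register at $o_0$ and $q_0$. Let $W^-$ and $W^+$ be the weights of the opening and closing parts. Then

$$t^-=\beta^{-K}t-W^-,\qquad t^+\le W^++\beta^{-k}F_\pi(t). \tag{3}$$

The inequality holds because a closing step maps $u$ to $u'=\beta\max\{0,u-n\}$, so that $u\le n+u'/\beta$. In the middle part, depart along each $e$ at the maximum of $w_e$ and the current register. This is a schedule that starts no earlier than $t^-$ and ends at $t^+$. Hence $c_R\le t^+-t^-\le d(\pi)$.

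For the converse, define the greedy expansion of $u_0\in[0,U]$ by

$$n_j=\lfloor u_{j-1}\rfloor,\qquad u_j=\beta(u_{j-1}-n_j)\in[0,\beta)\subseteq[0,U].$$

Take a schedule of $R$ of minimum duration, and expand its departure time $t_1$. With these digits, the opening part maps $u_K$ to $t_1$. The middle part then computes the earliest schedule starting at $t_1$. By monotonicity, it is defined and ends no later than the given schedule.

The middle part contains at most $K$ brackets. The number of unmatched symbols $\downarrow$ therefore stays between $0$ and $2K$. Let $k$ be its value at $q_0$, and take $k$ closing steps with the greedy digits of the arrival time. The resulting path is admissible and satisfies (3) with equality. Thus $d(\pi)\le c_R$, and the first statement gives equality. □

### 3.2 Balanced words

We next show that balanced words define only polynomially many maps. This is the only place where the assumption on the conjugates of $\beta$ is used.

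Let $f=(\alpha,\delta,\gamma)$ and $g=(\alpha',\delta',\gamma')$ be shifts. The word $fg$ is executable exactly when $\max\{\alpha,\delta\}\le\gamma'$. It then acts as the shift

$$f*g=\big(\max\{\alpha',\alpha+\delta'\},\ \max\{-U,\delta+\delta'\},\ \min\{\gamma,\gamma'-\delta\}\big). \tag{4}$$

The word $\downarrow f\uparrow$ is executable exactly when $\beta\max\{\alpha,\delta\}\le U$. It then acts as the shift

$$\hat f=\big(\beta\alpha,\ \max\{-U,\beta\delta\},\ \min\{U,\beta\gamma,U-\beta\delta\}\big). \tag{5}$$

Both formulas follow by substitution, and both triples satisfy (1). Raising the second parameter to $-U$ does not change the map, since $t-U\le0$ and the first parameter is nonnegative.

A nonempty balanced word has exactly one of the forms $fW'$ or $\downarrow W_1\uparrow W_2$, where $f$ is a shift and $W',W_1,W_2$ are balanced. If the word is executable, so are these subwords. We define its *summary* recursively, assigning $(0,0,U)$ to the empty word and applying (4) and (5). Each balanced executable word has the same partial map as its summary.

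**Proposition 2.** *There is a set $\Lambda\subset\mathbb Z[\beta]$, which can be listed in time polynomial in $T$, that contains the parameters of the summary of every balanced executable path in $G$.*

*Proof.* For $z\in\mathbb Q(\beta)$, let $\|z\|$ be the largest modulus of the image of $z$ under an embedding of $\mathbb Q(\beta)$ in $\mathbb C$ other than the identity. Put $\|z\|=0$ if $\beta$ is an integer. Then

$$\|z\pm z'\|\le\|z\|+\|z'\|,\qquad \|\beta z\|\le\|z\|.$$

For a shift $f$, let $\|f\|$ be the maximum over its three parameters. Choose $B=O(T)$ with $B\ge U$ and $B\ge\|f\|$ for every shift in $G$. Formulas (4) and (5) give

$$\|f*g\|\le\max\{U,\|f\|+\|g\|\},\qquad \|\hat f\|\le U+\|f\|.$$

By induction, the summary of a word $W$ has norm at most $B(|W|+1)$. For example, for $W=\downarrow W_1\uparrow W_2$ its norm is at most

$$U+B(|W_1|+1)+B(|W_2|+1)\le B(|W|+1).$$

Together with (1), this bounds all conjugates of each parameter, including the parameter itself, by $B(\ell+1)=O(T^2)$.

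Let $\nu$ be the degree of $\beta$. Since $\beta$ is an algebraic integer, elements of $\mathbb Z[\beta]$ have integer coordinates in the basis $1,\beta,\dots,\beta^{\nu-1}$. These coordinates are obtained from the conjugates by inverting a fixed Vandermonde matrix, so they are $O(T^2)$. We take $\Lambda$ to be the corresponding box of integer vectors. □

### 3.3 LP model

An *item* is a triple $(a,b,f)$ such that some balanced executable path of $G$ from $a$ to $b$ has summary $f$. Items, and one additional symbol called the *goal*, are derived by the following rules whenever the shifts involved are defined.

- **(R0)** Derive $(a,a,(0,0,U))$ with no premise.
- **(R1)** For an arc $a\to a'$ carrying a shift $f$, derive $(a,b,f*g)$ from $(a',b,g)$.
- **(R2)** For arcs $a\to a'$ carrying $\downarrow$ and $b'\to b''$ carrying $\uparrow$, derive $(a,b,\hat f*g)$ from $(a',b',f)$ and $(b'',b,g)$.
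- **(R3)** Derive the goal from an item $(o_K,q_k,f)$.

In (R1) and (R2), the first node of each premise comes after $a$ in a topological order of $G$. All items and rules can therefore be generated in reverse topological order. By Proposition 2 there are polynomially many. The derivations of the goal correspond exactly to the admissible paths.

We attach a vector $(x_\varrho,d_\varrho)$ to each rule $\varrho$. In (R1), $d_\varrho$ is the weight of the arc. The vector $x_\varrho$ is the unit vector of $e$ if this arc starts the word of $e$, and is zero otherwise. In (R3), with $f=(\alpha,\delta,\gamma)$, we set $x_\varrho=0$ and

$$d_\varrho=\min_{0\le t\le\gamma}\{\beta^{-k}\max\{\alpha,t+\delta\}-\beta^{-K}t\}.$$

This minimum is attained at $0$, $\gamma$ or $\alpha-\delta$. The other rules have the zero vector. The vectors in the derivation of a path $\pi$ then add up to $(x(\pi),d(\pi))$.

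The formulation has one variable $\mu_\varrho\ge0$ for each rule, and the constraints

$$\sum_{\varrho\text{ derives the goal}}\mu_\varrho=1, \tag{6}$$

$$\sum_{\varrho\text{ derives }I}\mu_\varrho=\sum_{\varrho\text{ has premise }I}\mu_\varrho\qquad\text{for every item }I, \tag{7}$$

$$x=\sum_\varrho\mu_\varrho x_\varrho,\qquad d\ge\sum_\varrho\mu_\varrho d_\varrho. \tag{8}$$

**Proposition 3.** *The projection of (6)–(8) onto $(x,d)$ is $\mathcal P$.*

*Proof.* If there are no routes, no rule derives the goal and both sets are empty. Otherwise, counting the rules in a derivation of the goal gives a solution of (6)–(7). By Proposition 1, the projection contains $\mathcal P$.

For the converse, fix any linear function of $(x,d)$, and let $\kappa_\varrho$ be its value on $(x_\varrho,d_\varrho)$. Let $\Phi(I)$ be the minimum total cost of a derivation of $I$. A rule $\varrho$ that derives $I$ satisfies

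$$\kappa_\varrho\ge\Phi(I)-\sum_{J\text{ premise of }\varrho}\Phi(J).$$

Multiply by $\mu_\varrho$ and add. By (7) the terms of all items cancel, which leaves

$$\sum_\varrho\kappa_\varrho\mu_\varrho\ \ge\ \Phi(\text{goal})\sum_{\varrho\text{ derives the goal}}\mu_\varrho. \tag{9}$$

The linear function was arbitrary. Under (6), the vector $\sum_\varrho\mu_\varrho(x_\varrho,d_\varrho)$ therefore lies in the convex hull of the vectors $(x(\pi),d(\pi))$. These belong to $\mathcal P$ by Proposition 1. □

*Proof of Theorem 1, part 1.* Proposition 3 gives the formulation. Pricing amounts to computing $\Phi(\text{goal})$ for one linear function, which is done by dynamic programming over the rules. All numbers belong to the fixed field $\mathbb Q(\beta)$ and have polynomial encoding length.

For the master problem, delete (6). By (9), the vectors $\sum_\varrho\mu_\varrho(x_\varrho,d_\varrho)$ now form the cone generated by the vectors $(x(\pi),d(\pi))$. Require one unit of $x$ to enter each customer, and minimize $\sum_\varrho\mu_\varrho d_\varrho$. By Proposition 1, this linear program is equivalent to the master problem. It has polynomial size and integer constraints.

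Only its objective can be irrational. The vertices and extreme rays have polynomial encoding length, so by Lemma 3 in Appendix A, nonzero objective differences between vertices and nonzero objective values on rays are at least $2^{-\mathrm{poly}}$ in absolute value. Rounding the objective to polynomially many bits thus identifies an exact optimal vertex. □

### 3.4 Additional resources

Suppose that further restrictions on a walk are checked by a finite automaton reading its arcs. We can store the state of the automaton in the nodes of the middle part of $G$, and the proofs are unchanged. The bounds become polynomial in the number of states as well. This covers an integer capacity given in unary, and ng-routes with neighbourhoods of bounded size. Arbitrary rational costs on time-dependent arcs, such as distances or tolls, can also be added to the objective.

## 4 Polyhedral study

In this section we prove the lower bounds on formulations. We first build paths that perform arithmetic on the delay of a vehicle. Section 4.2 applies them to time-expanded networks, and Sections 4.3 and 4.4 to arbitrary formulations. Let $\Gamma$ be the multiplicative group generated by the ratios of speeds in $S$.

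### 4.1 Arithmetic with two speed profiles

Fix a positive integer $\Delta$. For each ordered pair $(v,v')\in S^2$, take a phase of length $2\Delta$ at speed $v$ followed by a phase of length $2\Delta$ at speed $v'$. Concatenate these pairs of phases and repeat them with period $\Pi=4|S|^2\Delta$. *Congested* arcs follow this profile. *Free* arcs have one fixed speed $v_0\in S$, and can be given any positive integer travel time.

We regard both profiles as defined for all $t\ge0$. Arrival functions are strictly increasing and there are no time windows. Hence a walk from $v_s$ to $v_e$ underlies a route exactly when a vehicle that leaves at time 0 and never waits arrives by time $T$.

Our paths are concatenations of *blocks*, each of nominal duration $\Pi$. A vehicle that completes $a$ blocks at time $a\Pi+u$ is said to have *offset* $u$.

**Proposition 4.** *For each integer $n$ with $|n|<\Pi$, some block maps the offset $u$ to $u+n$. For each $\beta\in\Gamma$, a constant number of blocks map $u$ to $\beta u$ whenever $|u|\le\Delta/C_\beta$, where $C_\beta$ does not depend on $\Delta$. Each block has at most three arcs.*

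*Proof.* The first block is a free arc of travel time $\Pi+n$.

For the second statement, consider a pair $(v,v')$. A free arc brings the vehicle to the midpoint of the first phase of this pair, with offset $u$. It then enters a congested arc of length $\Delta v+\Delta v'$. Suppose that $|u|\le\Delta$ and $|uv/v'|\le\Delta$. The vehicle covers the distance $(\Delta-u)v$ in the first phase, and needs time $\Delta+uv/v'$ in the second. It therefore arrives at the midpoint of the second phase with offset $uv/v'$. Another free arc completes the period. Finally, every $\beta\in\Gamma$ is a product of a fixed number of such ratios. □

### 4.2 Time-expanded networks

Two different speeds already allow a vehicle to store its past choices in its offset. An exact network has to remember all of them.

*Proof of Theorem 1, part 2.* Choose $\beta\in\Gamma$ with $\beta\ge2$, and let $\Delta$ be a sufficiently large constant. The instance is a series of $2m$ stages, each offering two alternative paths with the same number of blocks.

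In stage $i\le m$, the choice $z_i\in\{0,1\}$ maps the offset $u$ to $(u+z_i)/\beta$. The resulting prefix $P_z$ reaches the middle vertex with offset

$$f(z)=\sum_{i=1}^m z_i\beta^{i-m-1}\in[0,1).$$

These $2^m$ values are distinct. The remaining stages, indexed by $i=m,\dots,1$, offer the maps $u\mapsto\beta u-z'_i$ with $z'_i\in\{0,1\}$. They form suffixes $Q_{z'}$. Let $T=O(m)$ be the total nominal duration.

The walk $P_zQ_z$ ends with offset zero, so it arrives exactly at $T$. By strict monotonicity, $P_zQ_{z'}$ is infeasible whenever $f(z)>f(z')$.

In an exact network, choose a walk representing each $P_zQ_z$, and mark the node reached after the last label of $P_z$. If distinct vectors $z,z'$ had the same marked node, the network would represent both $P_zQ_{z'}$ and $P_{z'}Q_z$. One of these is infeasible. Hence there are at least $2^m$ nodes. □

The same instance affects forward labeling. Fix the departure at time 0 and give the choice $z_i=1$ the profit $2^i$. A prefix that arrives later then has a strictly smaller value of time minus profit. All $2^m$ labels at the middle vertex are therefore undominated, even when $S=\{1,2\}$.

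### 4.3 Independent delays

For tame speeds, the offset behaves like a stack of digits, and Section 3 exploits this order of access. For the other speed sets, we show that it can hold many independent counters that are updated in any order. We need two lemmas, proved in Appendix A.

**Lemma 1.** *If $S$ is not tame, $\Gamma$ contains a number $\beta>1$ that is neither Pisot nor Salem.*

**Lemma 2.** *Let $\beta>1$ be neither Pisot nor Salem. There is a constant $C$ such that, for every $k$, there are numbers $\xi_1,\dots,\xi_k\in[0,1)$ with the following properties.*

*(a) Each $\xi_j$ is an integer polynomial in $\beta$ of degree at most $Ck$, with coefficients of absolute value at most $C$.*

*(b) If $\sum_j n_j\xi_j=0$ for integers $|n_j|\le4$, then all $n_j$ are zero.*

*If $\beta$ is algebraic, the polynomials can be computed in time polynomial in $k$.*

**Proposition 5.** *Suppose that $S$ is not tame. Let $M$ be a $k\times m$ zero–one matrix with four ones in each row and no zero column. There are an acyclic $S$-instance with $T=O(k^3)$ and $|V|=O(T)$, and numbers $\omega_1,\dots,\omega_m\ge0$, such that:*

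*(a) The customers are partitioned into paths $P_i^+$ and $P_i^-$, for $i=1,\dots,m$. The $v_s$–$v_e$ paths correspond bijectively to the vectors $s\in\{-1,1\}^m$, and the path of $s$ visits exactly the customers of $P_1^{s_1},\dots,P_m^{s_m}$.*

*(b) The path of $s$ underlies a route if and only if $\omega\cdot s\le0$.*

*(c) We have $\omega\cdot s=0$ if and only if $Ms=0$.*

*If the speed ratios are algebraic, the instance can be constructed in polynomial time.*

*Proof.* Take $\beta$ from Lemma 1 and $\xi_1,\dots,\xi_k$ from Lemma 2. Set $\omega_i=\sum_jM_{ji}\xi_j$. Then $\omega\cdot s=\sum_j(Ms)_j\xi_j$ and $|(Ms)_j|\le4$, which proves (c).

We first show how to add a number $\xi\in\{\pm\xi_1,\dots,\pm\xi_k\}$ to the offset $u$. Write $\xi=\sum_{h=0}^g n_h\beta^h$ as in Lemma 2(a). Add $n_0$, divide by $\beta$, add $n_1$, divide by $\beta$, and continue until $n_g$ has been added. After $n_h$ is added, the offset is

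$$\beta^{-h}\Big(u+\sum_{l=0}^h n_l\beta^l\Big).$$

Its absolute value is at most $|u|+C\beta/(\beta-1)$. Now multiply by $\beta$ a total of $g$ times. The offset becomes $u+\xi$, and during these multiplications its absolute value never exceeds $|u+\xi|$. This takes $O(k)$ blocks, and the same number for $\xi$ and $-\xi$.

The path $P_i^+$ adds $\xi_j$ for every $j$ with $M_{ji}=1$, and $P_i^-$ adds $-\xi_j$ for the same indices. Join the end of each of these two paths to the start of both $P_{i+1}^+$ and $P_{i+1}^-$ by a free arc of travel time $\Pi$. Join $v_s$ to the first pair, and the last pair to $v_e$, in the same way. This gives (a).

Every $v_s$–$v_e$ path performs $4k$ additions of numbers of absolute value below one. All intermediate offsets are therefore $O(k)$, and Proposition 4 applies throughout for a suitable $\Delta=O(k)$. All these paths have the same number $O(k^2)$ of blocks. Let $T=O(k^3)$ be their common nominal duration. The earliest arrival time of the path of $s$ is $T+\omega\cdot s$, which proves (b). □

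We apply the proposition to systems of *one-in-three clauses*. Such a clause lists three distinct Boolean variables and requires exactly one of them to be true. Represent true by $+1$ and false by $-1$. Add one common variable $s_0$, and write the clause $\{a,b,c\}$ as

$$s_a+s_b+s_c+s_0=0. \tag{10}$$

After discarding unused variables, this gives a matrix $M$ as in Proposition 5. The solutions of $Ms=0$ with $s_0=1$ are the satisfying assignments. The remaining solutions are their negatives.

### 4.4 Linear and semidefinite formulations

Let $\mathrm{CUT}_n$ be the convex hull of the incidence vectors of the cuts of the complete graph on $n$ vertices. Its linear formulations have size $2^{\Omega(n)}$ (Fiorini et al., 2015), and its semidefinite formulations have size $2^{\Omega(n^{2/13})}$ (Lee et al., 2015). Neither minimum size increases when we pass to a face or to an affine image.

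*Proof of Theorem 1, part 3.* Take Boolean variables $z_1,\dots,z_n$. For each pair $i<j$, introduce four variables $a_{ij},b_{ij},b'_{ij},h_{ij}$ and the one-in-three clauses

$$\{a_{ij},b_{ij},z_i\},\qquad\{a_{ij},b'_{ij},z_j\},\qquad\{b_{ij},b'_{ij},h_{ij}\}.$$

Checking the four values of $(z_i,z_j)$ shows that every $z$ extends uniquely to a satisfying assignment. In that assignment, $h_{ij}$ is true exactly when $z_i=z_j$. The convex hull of the satisfying assignments thus has $\mathrm{CUT}_n$ as an affine image.

Apply Proposition 5 to the equations (10) of this system. Here $k=O(n^2)$, so $T=O(n^6)$. The sign $s_i$ of a route is the number of visits to the first vertex of $P_i^+$ minus the number of visits to the first vertex of $P_i^-$. It is therefore a linear function of $x$. Hence

$$\operatorname{conv}\{s\in\{-1,1\}^m:\omega\cdot s\le0\}$$

is a linear image of $\mathcal P$. The equations $\omega\cdot s=0$ and $s_0=1$ define a face of this polytope. By Proposition 5(c), that face is the convex hull of the satisfying assignments. The two lower bounds follow from $n=\Omega(T^{1/6})$. □

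## 5 Complexity results

Deciding whether a system of one-in-three clauses without negations is satisfiable is NP-complete (Garey & Johnson, 1979, problem LO4). We reduce it to the master and pricing problems.

*Proof of Theorem 1, part 4.* Construct the instance of Proposition 5 for the equations (10). Its size and all its numerical data are polynomially bounded.

Consider the master problem first. If $Ms=0$, the paths of $s$ and $-s$ both underlie routes, and together they visit every customer once. Conversely, let $\lambda$ be a feasible solution, and let $s^R$ be the sign vector of route $R$. The equations of the first customers of $P_i^+$ and $P_i^-$ give $\sum_R\lambda_Rs_i^R=0$ for every $i$. Consequently

$$\sum_R\lambda_R\,(\omega\cdot s^R)=0.$$

No term is positive, so every route with $\lambda_R>0$ has $\omega\cdot s^R=0$, and hence $Ms^R=0$. The master problem is thus feasible exactly when the clauses are satisfiable.

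For pricing, note that $\omega\cdot s$ is an integer polynomial in $\beta$ whose degree and coefficients are $O(k)$. By Lemma 3, there is a rational $\varepsilon=2^{-O(k)}$ such that every route satisfies $\omega\cdot s=0$ or $\omega\cdot s\le-\varepsilon$. Let $Q=\lceil2(m+T+2)/\varepsilon\rceil$ and $W=\sum_i\omega_i$. Give the first customer of $P_i^+$ the profit $\lceil Q\omega_i\rceil$, and give all other customers profit zero. These integers have $O(k)$ bits.

The profit of a route lies between $Q(W+\omega\cdot s)/2$ and that number plus $m$. Its duration lies in $[0,T]$. A route with $\omega\cdot s=0$ therefore has objective value at most $T-QW/2$. Every other route has value at least

$$-QW/2+Q\varepsilon/2-m\ \ge\ T-QW/2+2.$$

Comparing the optimum with $\lceil T-QW/2\rceil$ decides satisfiability. □

The proof applies equally to the makespan objective. It also limits the search for time-dependent valid inequalities. Let $S$ be rational and not tame. Unless P = NP, no family of inequalities that can be separated in time polynomial in $|V|$, $T$ and the size of the given point describes $\mathcal P$, even on acyclic networks. Otherwise the ellipsoid method would solve pricing in polynomial time for a unary horizon (Grötschel et al., 1988).

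### 5.1 Scope of the hardness results

Two observations about the makespan objective with rational speeds show that the hypotheses matter.

First, large profits are necessary for the hardness of pricing. With integer profits, we can store the earliest arrival time for each vertex, number of arcs and total profit. This takes time polynomial in $|V|$, $T$ and $\max_i|p_i|$. Rounding the profits then gives an additive error of $\epsilon\max_i|p_i|$ in time polynomial in $|V|$, $T$, $1/\epsilon$ and the encoding length of the profits.

Second, the number $H$ of instants at which some speed changes must be unbounded. At most $H$ arcs of a walk span such an instant, and each of them multiplies the denominator of the current time by a bounded factor. Earliest schedules therefore lie on a grid with $2^{O(H)}$ points per unit of time. For constant $H$, the classical dynamic program remains pseudo-polynomial.

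## 6 Conclusions

We have determined, for every fixed finite set of speeds, whether non-elementary time-dependent routes and their durations have exact formulations of pseudo-polynomial size. There are three cases. With one speed, a time-expanded network suffices. With several speeds whose ratios are powers of one Pisot or Salem number, exact networks can require exponential size, but a formulation built from balanced parts of routes is compact. In all other cases there is no compact linear or semidefinite formulation. For algebraic ratios, the same boundary separates pseudo-polynomial exact pricing from NP-hardness.

The boundary does not depend on how severe the congestion is. Halving the speed is tractable, while reducing it by one percent is not. Tractable ratios below two do exist, such as the Salem number $1.17628\ldots$ found by Lehmer (1933), but none of them is rational.

Two directions remain open. We have not tried to reduce the degree of the polynomial in Section 3, and the formulation is too large for direct use. It would be worth testing whether summaries of balanced parts can accelerate labeling algorithms. In addition, our formulation represents the duration of a route but not its individual departure times. Whether tame speeds also allow exact pseudo-polynomial pricing with linear penalties at every customer, as required by soft time windows, is not settled here.

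## A Number-theoretic proofs

### A.1 Proof of Lemma 1

Suppose that every element of $\Gamma$ greater than one is a Pisot or Salem number. The finitely many generators of $\Gamma$ are then algebraic, so $\Gamma$ lies in a number field.

An element of $\Gamma\cap(1,2]$ is an algebraic integer of bounded degree, and all its conjugates have modulus at most two. Its minimal polynomial therefore has bounded integer coefficients, so $\Gamma\cap(1,2]$ is finite. Hence $\log\Gamma$ is a discrete subgroup of $\mathbb R$. It follows that $\Gamma$ is trivial or is generated by its least element greater than one. In both cases $S$ is tame. □

### A.2 Proof of Lemma 2

We first find an absolute value $|\cdot|_*$ on $\mathbb Q(\beta)$ such that $\theta=|\beta|_*>1$ and $|\cdot|_*$ is unbounded on $\mathbb Z[\beta]\cap[0,1)$. Write $\{z\}$ for the fractional part of $z$.

- **Case 1: $\beta$ is an algebraic integer.** It has a conjugate $\beta'\ne\beta$ with $|\beta'|>1$. Let $|z|_*$ be the modulus of the image of $z$ under the embedding $\beta\mapsto\beta'$. The image of $\{n\beta\}$ is $n(\beta'-\beta)+\{n\beta\}$, which is unbounded as $n$ grows.
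- **Case 2: $\beta$ is not an algebraic integer.** There is a non-archimedean absolute value with $|\beta|_*>1$. For algebraic $\beta$, use a prime ideal at which $\beta$ has negative valuation. For transcendental $\beta$, use $|f(\beta)|_*=2^{\deg f}$ on nonzero rational functions $f$. Integers have absolute value at most one, so $|\{\beta^n\}|_*=\theta^n$ for $n\ge1$.

In both cases $0<|n|_*\le|n|$ for every nonzero integer $n$.

Let $\tau=\beta/(\theta-1)$, and fix $\eta_0\in\mathbb Z[\beta]\cap[0,1)$ with $|\eta_0|_*>\tau$. Define

$$\eta_{h+1}=\beta\eta_h-d_h,\qquad d_h=\lfloor\beta\eta_h\rfloor.$$

Then $\eta_h\in[0,1)$, $0\le d_h<\beta$, and

$$\eta_h=\beta^h\eta_0-\sum_{l<h}d_l\beta^{h-1-l}.$$

Thus $\eta_h$ is an integer polynomial in $\beta$ of degree $h+O(1)$ with bounded coefficients. Since $|d_h|_*\le\beta=(\theta-1)\tau$, the triangle inequality gives

$$|\eta_{h+1}|_*-\tau\ge\theta(|\eta_h|_*-\tau),\qquad |\eta_{h+1}|_*+\tau\le\theta(|\eta_h|_*+\tau).$$

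There are therefore constants $c_1,c_2>0$ with $c_1\theta^h\le|\eta_h|_*\le c_2\theta^h$ for all $h$.

Let $c_3=\min_{1\le n\le4}|n|_*$. Choose a positive integer $g$ with $4c_2/(\theta^g-1)<c_1c_3$, and set $\xi_j=\eta_{gj}$. Property (a) follows.

For (b), suppose that $J$ is the largest index with $n_J\ne0$. Then

$$|n_J\xi_J|_*\ \ge\ c_1c_3\,\theta^{gJ}\ >\ \frac{4c_2\,\theta^{gJ}}{\theta^g-1}\ \ge\ \Big|\sum_{j<J}n_j\xi_j\Big|_*,$$

so the whole sum is nonzero.

If $\beta$ is algebraic, the digits $d_h$ are obtained by exact comparisons in the fixed field $\mathbb Q(\beta)$, on numbers with $O(k)$ bits. □

### A.3 A separation bound

The following form of Liouville's inequality is standard. It also shows that exact comparisons in $\mathbb Q(\beta)$ take polynomial time.

**Lemma 3.** *Fix an algebraic number $\beta$. If $z\ne0$ is an integer polynomial in $\beta$ of degree at most $n$, with coefficients of absolute value at most $2^n$, then $|z|\ge2^{-O(n)}$.*

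*Proof.* Choose a positive integer $a$ such that $a\beta$ is an algebraic integer. Then $a^nz$ is a nonzero algebraic integer, so the product of its conjugates has modulus at least one. It has a bounded number of conjugates, each of modulus $2^{O(n)}$. Hence $|a^nz|\ge2^{-O(n)}$, and the claim follows. □
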